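# A Sharp Mixing Threshold for CVaR RL in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with the Conditional Value at Risk (CVaR) objective at level $\tau$, in low-rank MDPs with an unknown representation. Existing guarantees need at least $1/\tau$ episodes, the time it takes to observe the tail once. We determine when this cost can be avoided.

Let $T$ be the relaxation time of the controlled system, and suppose the lower tail of the optimal return falls off at exponential rate at most $\theta$. If $\theta T<1$, an $\epsilon$-optimal policy can be learned online with a maximum likelihood oracle, using polynomially many episodes and operations, **with no dependence on $\tau$**. If $\theta T\ge1$, order $1/(\tau\epsilon^2)$ episodes are necessary.

With no assumption on the tail, the sample complexity lies between $e^{-\epsilon/T}/\tau$ and $1+e^{-\gamma\epsilon/T}/\tau$ for every fixed $\gamma<1$, up to polynomial factors. For entropic risk with parameter $\theta$ and horizon $H$, the optimal rate has three phases: $\epsilon^{-2}$, $\epsilon^{-1/(1-\theta T)}$ and $e^{\theta H}\epsilon^{-2}$. The transitions occur at $\theta T=1/2$ and $\theta T=1$.

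## 1 Introduction

A policy with a good average return can still fail badly on rare occasions. Risk-sensitive RL therefore optimizes criteria such as
$$\mathsf{CVaR}_\tau(R)=\sup_{c\in\mathbb R}\big\{c-\tau^{-1}\mathbb E(c-R)^+\big\},\tag{1}$$
the mean of the worst $\tau$-fraction of returns (Rockafellar and Uryasev, 2000). In safety applications, $\tau$ can be extremely small.

The closest work to ours is Zhao et al. (2023). They gave an oracle-efficient CVaR algorithm for low-rank MDPs that uses $\tilde O(H^7A^2d^4/(\tau^2\epsilon^2))$ episodes. They left the dependence on $\tau$ open and suggested a lower bound of order $1/\tau$, as in tabular MDPs (Wang et al., 2023). At $\tau=10^{-9}$, even that rate is prohibitive.

Over a long episode, however, a very poor return often consists of many ordinary steps, each of which is common in the data. One may hope to optimize such a tail without observing it. The obstacle is that a learned representation is accurate only on average. The fitted model can be arbitrarily wrong on a set of states with probability far above $\tau$, and the learned policy may stay in that set for many steps.

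We show that the outcome depends on a comparison of two rates: how fast the tail falls off, and how fast the system forgets its state.

**Contributions.** First, we prove an all-or-nothing threshold for CVaR (Theorem 4.1). Below it, the sample complexity does not depend on $\tau$. At and above it, the full factor $1/\tau$ is necessary.

Second, we determine the trade-off between accuracy and rarity when nothing is assumed about the tail (Theorem 4.2). Each $T$ units of tolerated error divide the cost $1/\tau$ by essentially $e$. This result applies to every low-rank MDP, since $T=H$ is always allowed.

Third, we locate the point at which the exponential cost of entropic risk appears, and find an intermediate phase with a slower rate in $\epsilon$ (Theorem 4.3).

All upper bounds come from one algorithm, RELA (*RElative-error Learning with cAps*). It uses ordinary episodes and needs no lower bound on transition or visitation probabilities.

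## 2 Related Work

**Low-rank MDPs.** Agarwal et al. (2020) and Uehara et al. (2022) developed exploration with a maximum likelihood (MLE) oracle. Mhammedi et al. (2023) explore with spanners of expected features. Huang and Cheng (2026) obtain near-optimal risk-neutral rates, using trajectory Hellinger bounds and a volume argument in the true feature space. Our exploration stage combines these ideas, and we claim no novelty for it.

**CVaR RL.** Tabular regret bounds are due to Bastani et al. (2022), Wang et al. (2023) and Chen (2026). Function approximation is treated by Zhao et al. (2023), Chen et al. (2024) and Wang et al. (2025). All these guarantees need at least order $1/\tau$ episodes. Second-order bounds (Wang et al., 2024) meet the same barrier, because they retain an additive error of order $1/n$ after $n$ episodes.

**Entropic risk and rare events.** Fei et al. (2020) proved that entropic risk has a cost exponential in $\theta H$ in general MDPs; see also Essakine and Vernade (2026). Cheng and Weare (2024) obtain polynomial relative asymptotic variance for rare-event prediction in finite chains, with data started from every state. Deng et al. (2025) treat the worst-path objective with a generative model, at a cost set by the smallest nonzero transition probability.

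We also use three established ideas:

- Ergodicity bounds the span of risk-sensitive values when risk aversion is small (Di Masi and Stettner, 1999).
- Value iteration can be truncated to enforce a span bound (Fruit et al., 2018).
- Relative errors propagate under a value-tilted law (see Del Moral, 2004).

## 3 Preliminaries

**Notations.** We write $x^+=\max(x,0)$, and $\tilde O$ hides logarithmic factors. The symbol $\mathrm{poly}$ stands for a polynomial in $d,A,H,\log(|\mathcal F|/\delta)$ and the constant $C$ of Definition 3.2. Its degree and coefficients may depend on the fixed number $\gamma$ in each statement.

### 3.1 Low-rank Episodic MDP

The MDP has horizon $H\ge2$, a measurable state space $\mathcal S$, $A$ actions and a fixed initial state $s_1$. Given $(s_h,a_h)$, the reward $r_h\in[0,1]$ and the next state $s_{h+1}\sim P_h(\cdot|s_h,a_h)$ are independent. The return is $R=\sum_{h\le H}r_h$. Policies may be randomized and history-dependent.

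The reward distributions are known. They are supported on $\upsilon\mathbb Z$, where $1/\upsilon$ is an integer. Appendix A.1 removes this restriction by rounding.

**Assumption 3.1 (Low rank).** Each $P_h$ belongs to a known finite class $\mathcal F$ of transition kernels. Every kernel in $\mathcal F$ has a density $\langle\phi(s,a),\psi(s')\rangle$ with factors in $\mathbb R^d$, where $\|\phi\|_2\le1$ and $\|\int g\psi\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

As in Zhao et al. (2023), the learner can compute the MLE over $\mathcal F$, evaluate fitted features and sample from fitted kernels. Running time counts these calls and real arithmetic operations.

**Definition 3.2 (Mixing).** Let $C\ge1$ and $1\le T\le H$. The MDP is *$(C,T)$-mixing* if, for all $h<h+t\le H$ and $f:\mathcal S\to[0,1]$, the function $u(s)=\sup_\pi\mathbb E^\pi[f(s_{h+t})\mid s_h=s]$ satisfies
$$u(s)-u(s')\le Ce^{-t/T}\qquad\text{for all }s,s'.$$

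Thus the advantage of one state over another, for a goal $t$ steps away, decays geometrically. Uniform ergodicity implies this condition. It also suffices that a controller started at $s'$ can imitate any $t$-step law reachable from $s$, up to total variation $Ce^{-t/T}$. Every MDP is $(e,H)$-mixing.

### 3.2 Risk-Sensitive RL and Augmented MDP

**Augmented MDP.** Following Bäuerle and Ott (2011), we track a budget $c_{h+1}=c_h-r_h$ and write $x_h=(s_h,c_h)$. The algorithm uses budgets in $\mathcal C_h=\upsilon\mathbb Z\cap[1-h,H]$.

For a nondecreasing loss $\ell:\mathbb R\to[1,\infty)$, let $J(\pi,c)=\mathbb E^\pi\ell(c-R)$. The optimal values satisfy
$$V_{H+1}(s,c)=\ell(c),\qquad Q_h(x,a)=\mathbb E[V_{h+1}(x_{h+1})\mid x_h=x,a_h=a],\qquad V_h=\min_aQ_h.$$
We abbreviate $V(c)=V_1(s_1,c)=\min_\pi J(\pi,c)$.

**Goal metric.** A policy is $\epsilon$-optimal if its CVaR is at least $\mathsf{CVaR}^*_\tau-\epsilon$, where $\mathsf{CVaR}_\tau^*$ is the maximum over all policies. For an optimal policy $\pi^*$, let $c^*$ be the $\tau$-quantile of its return. This quantile attains the supremum in (1).

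**Definition 3.3 (Tail slope).** The optimal tail has *slope $\theta$ with constant $\Lambda\ge1$* if some optimal policy satisfies
$$\mathbb P^{\pi^*}(R\le c^*+y)\le\Lambda\tau e^{\theta y}\qquad\text{for all }y\ge0.$$

This condition concerns the return of a single policy. For comparison, a Gaussian law with variance $\sigma^2$ satisfies it with $\Lambda=1$ and $\theta=(1+\sqrt{2\log(1/\tau)})/\sigma$ when $\tau\le1/2$. If $\sigma^2$ is of order $H$, then $\theta T<1$ holds down to levels $\tau=e^{-\Omega(H/T^2)}$.

## 4 Algorithm

RELA first learns a model without using the rewards. It then replaces the CVaR hinge by a loss with controlled growth, and minimizes that loss to relative error.

### 4.1 Data Collection

Fix a batch size $m$, and write $\widehat{\mathbb E}$ for expectation in a fitted model. The routine Cover (Lemma C.1) uses simulation alone. It returns a mixture policy $\nu$ such that
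$$\widehat{\mathbb E}^\pi g(s_h)\le B\big(\widehat{\mathbb E}^\nu g(s_h)+1/m\big)\quad\text{for all }\pi,\ h,\ g:\mathcal S\to[0,1],\tag{2}$$
where $B=O(d^2H\log m)$. RELA runs $\nu$ in the environment, refits the model and repeats.

### 4.2 Representation Learning and Capped Value Iteration

The fitted model need not mix. For example, it may contain a spurious absorbing region whose probability is too small to detect but much larger than $\tau$. Such a region would dominate the computed risk.

The planner therefore caps each value at a multiple of a typical value with the same budget. It reads the typical value from a few reference states.

**Algorithm 1 (RELA).** *Input:* a loss $\ell$, a batch size $m$, a number of rounds $K=O(dH\log m)$, and an odd integer $n_1=O(\log(H/(\upsilon\delta)))$.

1. Choose any model $\widehat P^1$ with kernels in $\mathcal F$.
2. For $k=1,\dots,K$, compute $\nu^k=\mathrm{Cover}(\widehat P^k)$. Then, for each $h<H$:
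   - run $m$ episodes that follow $\nu^k$ to $s_h$ and take a uniform action there;
   - add the triples $(s_h,a_h,s_{h+1})$ to $\mathcal D_h$;
   - let $\widehat P_h^{k+1}$ be the MLE on $\mathcal D_h$.
3. For each $h$, run $n_1$ fresh episodes of the uniform policy. Keep their step-$h$ states $s_h^1,\dots,s_h^{n_1}$ as reference states.
4. Run Capped-LSVI (Algorithm 2) on $\widehat P=\widehat P^{K+1}$ to obtain $\widehat\pi$ and $\widehat v$.
5. Return $\widehat\pi$ with initial budget $\widehat c\in\arg\max_{c\in\mathcal C_1}\{c-\widehat v(c)\}$. For entropic risk, use $\widehat c=H$.

### 4.3 Main Results

Throughout, the MDP satisfies Assumption 3.1 and is $(C,T)$-mixing. The learner knows the parameters in the assumptions. The losses given to RELA are specified in Appendix A.1.

Upper bounds hold with probability $1-\delta$. RELA makes $\tilde O(dH^2)$ MLE calls, and its remaining running time is polynomial in the stated episode bound and $1/\upsilon$.

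Lower bounds apply to every learner that succeeds with probability $3/4$. They use two states, two actions, $|\mathcal F|\le5$ and $C=1$.

**Theorem 4.1 (Threshold for CVaR).** *Suppose the optimal tail has slope $\theta$ with constant $\Lambda$.*

*(a) Fix $\gamma\in(0,1)$. If $\theta T\le\gamma$ and $\epsilon\le1$, RELA is $\epsilon$-optimal after*
$$\tilde O\big(\mathrm{poly}\cdot(\Lambda/\epsilon)^{O_\gamma(1)}\big)$$
*episodes. This bound does not depend on $\tau$.*

*(b) Suppose $\theta T\ge1$, $\tau<1$, $\epsilon\le1/12$ and $H\ge T\log(1/\tau)+2$. Then $1/(288\,T\tau\epsilon^2)$ episodes are necessary, even when $\Lambda=e$.*

The next theorem drops the tail assumption.

**Theorem 4.2 (Accuracy against rarity).** *Fix $\gamma\in[1/2,1)$ and let $0<\epsilon<H-1$. RELA is $\epsilon$-optimal after*
$$\tilde O\left(\mathrm{poly}\cdot\Big(1+\frac{e^{-\gamma\epsilon/T}}{\tau}\Big)\min(1,\epsilon)^{-1/(1-\gamma)}\right)$$
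*episodes. At least $\lfloor e^{-\epsilon/T}/(8\tau)\rfloor$ episodes are necessary.*

At accuracy $\epsilon=\alpha T\log(1/\tau)$, the exponent of $1/\tau$ is therefore exactly $(1-\alpha)^+$, up to an arbitrarily small slack.

This accuracy is meaningful for long episodes. A constant reward $1/2$ and a fair coin have the same mean, but their $H$-step CVaRs differ by order $\sqrt{H\log(1/\tau)}$ for $2^{-H}\le\tau\le1/2$. The error $T\log(1/\tau)$ is a vanishing fraction of this gap when $\log(1/\tau)\ll H/T^2$.

Taking $\gamma=1/2$ gives $\tilde O(\mathrm{poly}/(\tau\epsilon^2))$ for $\epsilon\le1$ in every low-rank MDP. Hence Theorem 4.1(b) is tight in $\tau$ and $\epsilon$.

The same threshold governs the entropic objective $-\theta^{-1}\log\mathbb Ee^{-\theta R}$.

**Theorem 4.3 (Three phases for entropic risk).** *Treat $\theta>0$ and $T$ as constants, and let $\epsilon$ be sufficiently small. Set*
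$$N^*=\begin{cases}\epsilon^{-2},&\theta T\le1/2,\\ \epsilon^{-1/(1-\theta T)},&1/2<\theta T<1,\\ e^{\theta H}\epsilon^{-2},&\theta T>1.\end{cases}$$
*RELA is $\epsilon$-optimal for entropic risk after $\tilde O(\mathrm{poly}\cdot N^*)$ episodes, and $\Omega(N^*)$ episodes are necessary. In the middle case, the lower bound requires $H$ to exceed a constant multiple of $\log(1/\epsilon)$.*

The exponents have a common source. An excursion of length $t$ has probability about $e^{-t/T}$ and can multiply the loss by $e^{\theta t}$. A set of states with probability $q$ can therefore carry a fraction $q^{1-\theta T}$ of the risk. Lemma B.2 proves that it cannot carry much more, and the lower bounds place the unknown decision in such a set.

## 5 Planning Oracle: Capped-LSVI

**Definition 5.1.** Let $L,b\ge1$. A nondecreasing loss $\ell\ge1$ is *$(L,\theta,b)$-regular* if
$$\ell(x+t)+b\le Le^{\theta t}(\ell(x)+b)\qquad\text{for all }x\in\mathbb R,\ t\ge0.$$

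In this section, $\theta=\gamma/T$ with $\gamma\in[1/2,1)$. Define
$$t_0=\Big\lceil\frac{T\log(2LC)}{1-\gamma}\Big\rceil,\qquad G=2Le^{\theta t_0}\le6L(2LC)^{\gamma/(1-\gamma)}.$$

**Algorithm 2 (Capped-LSVI).** Compute $\nu=\mathrm{Cover}(\widehat P)$. Set $\widehat Q_H=Q_H$, which depends only on the known rewards. For $h=H-1,\dots,1$, perform the following steps.

1. **Cap.** For each $c\in\mathcal C_{h+1}$, set
$$M_{h+1}(c)=2G\Big(b+\operatorname*{median}_{i\le n_1}\ \min_a\widehat Q_{h+1}(s^i_{h+1},c,a)\Big),$$
$$\widehat V_{h+1}(s,c)=\min\Big\{M_{h+1}(c),\ \min_a\widehat Q_{h+1}(s,c,a)\Big\}.$$
2. **Regress.** Let $f_{h,c}=\widehat V_{h+1}(\cdot,c)/M_{h+1}(c)\in[0,1]$. Simulate fresh episodes of $\nu$ in $\widehat P$, with a uniform action at step $h$. Fit $f_{h,c}(s_{h+1})$ by least squares on $\widehat\phi_h(s_h,a_h)$, with weight norm at most $\sqrt d$. Let $\widehat f_{h,c}(s,a)$ be the prediction clipped to $[0,1]$.
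3. **Back up.** For $c\in\mathcal C_h$, set
$$\widehat Q_h(s,c,a)=\mathbb E_{r\sim r_h(s,a)}\big[M_{h+1}(c-r)\,\widehat f_{h,c-r}(s,a)\big].$$

Return the deterministic policy $\widehat\pi_h(x)\in\arg\min_a\widehat Q_h(x,a)$ and the estimates $\widehat v(c)=\min_a\widehat Q_1(s_1,c,a)$.

Every regression has labels in $[0,1]$, although the values may span exponentially many scales. The functions $\widehat Q_h$ are stored through their weights and caps, so the cost does not depend on $|\mathcal S|$.

**Theorem 5.2.** *Let $\ell$ be $(L,\gamma/T,b)$-regular and let $0<\xi\le1/2$. With*
$$\tilde O\left(b\,d^3H^9\Big(\sqrt d+A\log\frac{|\mathcal F|}{\delta}\Big)\Big(\frac{CG^5H^3}{\xi}\Big)^{1/(1-\gamma)}\right)$$
*episodes, RELA ensures with probability $1-\delta$ that, for all $c\in\mathcal C_1$,*
$$|\widehat v(c)-V(c)|\le\xi V(c),\qquad J(\widehat\pi,c)\le(1+\xi)V(c).$$

The range of $\ell$ does not enter the bound. Mixing is required only of the true MDP.

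## 6 Concluding Remarks

The tail of a low-rank MDP can be optimized without being observed when it falls off more slowly than the system forgets its state. The threshold between these rates is exact in the minimax sense, for both CVaR and entropic risk.

Our bounds are not tight in $d$ and $H$, and the power of $\Lambda/\epsilon$ in Theorem 4.1(a) is not optimized. The learner needs prior bounds on the mixing and tail parameters. Systems with irreversible failures do not mix quickly, and for them our results give only the $1/\tau$ rate.

## A Proofs for Section 4

### A.1 Upper Bounds

We work on the event of Theorem 5.2.

**Lemma A.1.** *If $V(c^*)\le H+2$, then $\widehat c-J(\widehat\pi,\widehat c)\ge c^*-V(c^*)-25H\xi$.*

*Proof.* The choice of $\widehat c$ gives $\widehat c-\widehat v(\widehat c)\ge c^*-(1+\xi)V(c^*)$. Hence $\widehat v(\widehat c)\le H+\frac32V(c^*)$. Also,
$$J(\widehat\pi,\widehat c)\le\frac{1+\xi}{1-\xi}\,\widehat v(\widehat c)\le(1+4\xi)\widehat v(\widehat c).$$
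The total error is at most $\xi(4H+7V(c^*))\le25H\xi$. ∎

Below we use $\tau^{-1}\mathbb E^{\pi^*}(c^*-R)^+=c^*-\mathsf{CVaR}^*_\tau\le H$.

**Proof of Theorem 4.1(a).** We may take $\theta=\gamma/T$. Put $\theta'=(1+\gamma)/(2T)$ and $\lambda=(1-\gamma)\epsilon/(4\Lambda)$. Use the loss
$$\ell(x)=1+g(x)/\tau,\qquad g(x)=x^++\lambda\min(1,e^{\theta'x}).$$

Let $L=1+1/(\lambda\theta')$ and $t\ge0$. For $x\ge0$,
$$g(x+t)\le(1+t/\lambda)g(x)\le Le^{\theta't}g(x).$$
For $x<0$,
$$g(x+t)\le(1/\theta'+\lambda)e^{\theta'(x+t)}=Le^{\theta't}g(x).$$
So $\ell$ is $(L,\theta',1)$-regular, and none of these parameters depends on $\tau$.

The tail condition gives
$$\mathbb E^{\pi^*}\min(1,e^{\theta'(c^*-R)})=\int_0^\infty\theta'e^{-\theta'y}\,\mathbb P^{\pi^*}(R\le c^*+y)\,dy\le\frac{2\Lambda\tau}{1-\gamma}.$$
Therefore $V(c^*)\le1+c^*-\mathsf{CVaR}_\tau^*+\epsilon/2\le H+2$.

Since $\ell(x)\ge1+x^+/\tau$, formula (1) and Lemma A.1 show that the output has CVaR at least
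$$\widehat c-J(\widehat\pi,\widehat c)+1\ge\mathsf{CVaR}_\tau^*-\epsilon/2-25H\xi.$$
Apply Theorem 5.2 with $(1+\gamma)/2$ in place of $\gamma$, and with $\xi=\epsilon/(50H)$. ∎

**Upper bound in Theorem 4.2.** Put $\theta=\gamma/T$ and $\kappa=(\epsilon-1)^+$. Use
$$\ell(x)=1+\frac1\tau\int_0^{x^+}\min(1,e^{\theta(y-\kappa)})\,dy,\qquad b=1+\frac{e^{-\theta\kappa}}{\theta\tau}.$$
Direct integration gives $\ell'\le\theta(\ell+b)$ almost everywhere, so $\ell$ is $(1,\theta,b)$-regular. Moreover,
$$1+(x-\kappa)^+/\tau\le\ell(x)\le1+x^+/\tau.$$

The right inequality gives $V(c^*)\le1+c^*-\mathsf{CVaR}_\tau^*$. Evaluating (1) at $\widehat c-\kappa$ and using the left inequality, the output has CVaR at least
$$\widehat c-\kappa-J(\widehat\pi,\widehat c)+1\ge\mathsf{CVaR}_\tau^*-\kappa-25H\xi.$$
Take $\xi=\min(1,\epsilon)/(25H)$, and note that $b\le1+2eHe^{-\gamma\epsilon/T}/\tau$. ∎

**Upper bounds in Theorem 4.3.** Use $\ell(x)=\exp(\theta\min(x^+,H))$, so that $J(\pi,H)=e^{\theta H}\mathbb E^\pi e^{-\theta R}$. Relative error $\xi=\min(1/2,\theta\epsilon)$ gives entropic error at most $\epsilon$.

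If $\theta T<1$, the loss is $(1,\gamma/T,1)$-regular with $\gamma=\max(1/2,\theta T)$. For every $\theta$, it is $\theta e^{\theta H}$-Lipschitz, and hence $(1,\frac1{2T},1+2T\theta e^{\theta H})$-regular. Theorem 5.2 gives the three rates. ∎

**Continuous rewards.** Round rewards up to $\upsilon\mathbb Z$, and use the rounded rewards in the budget. By the Bellman recursion, this can only decrease $V$. It overstates each return by at most $H\upsilon$. Replacing $c^*$ by the grid point below it, the proofs above incur an additional error of at most $(H+1)\upsilon$.

### A.2 Lower Bounds

There are two states: *good*, with reward 1, and *trap*, with reward 0. Let $\rho=e^{-1/T}\ge1/e$.

In every construction, each transition leads to the trap with probability at most $\rho$, and the good state is absorbing after step 1. From any state, the probability of being in the trap $t$ steps later is then at most $\rho^t$. So the MDP is $(1,T)$-mixing.

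Each construction is a pair of instances that differ in which action is *right* at one step. Let $u$ be the probability that a policy takes the right action, given that it faces this decision. We arrange that $u\le1/2$ implies error greater than $\epsilon$. A successful learner then distinguishes the instances, so its two data laws must be at total variation distance at least $1/2$.

**Lower bound in Theorem 4.2.** Let $k=\lfloor\epsilon\rfloor+1\le H-1$ and $p=2\tau\rho^{1-k}$. If $p>1/e$, the claimed bound is zero. So assume $p\le1/e$.

Start in the good state. At step 1, the wrong action enters the trap with probability $p$, and the right action never does. The trap persists with probability $\rho$ at each step.

The optimal CVaR is $H$. If $u\le1/2$, then $\mathbb P(R\le H-k)\ge p\rho^{k-1}/2=\tau$, so the error is at least $k>\epsilon$.

A coupling shows that the data laws of $n$ episodes differ by at most $np$. Thus $n\ge1/(2p)\ge e^{-\epsilon/T}/(4\tau)$. ∎

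**A decision deep in the trap.** The remaining bounds start in the trap, with the good state absorbing throughout. Fix $k\le H-1$, numbers $p_1,\dots,p_k\in(0,\rho]$ and $\alpha\le1/2$. The probability of staying in the trap at step $h$ is:

- $p_h$ for $h<k$, under both actions;
- $p_k$ under the wrong action and $(1-\alpha)p_k$ under the right action, for $h=k$;
- zero for $h>k$.

Let $Z=H-R$ be the time spent in the trap, and let $w=p_1\cdots p_k$. Then $\mathbb P(Z=k+1)=w(1-\alpha u)$.

Every episode reaches the decision with probability $w/p_k$. Use the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ together with $1-\rho\ge1/(2T)$. Each episode then contributes at most $4Tw\alpha^2$ to the KL divergence between the data laws. Pinsker's inequality forces
$$n\ge\frac1{8Tw\alpha^2}.\tag{3}$$

**Proof of Theorem 4.1(b).** Take $p_h=\rho$, $k=\lceil T\log(1/\tau)\rceil$ and $\alpha=6\epsilon$. Then $\tau/e<w\le\tau<\rho^{k-1}$. Consequently $c^*=H-k$, and a policy has CVaR
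$$H-k-w(1-\alpha u)/\tau.$$

The tail condition holds with $\Lambda=e$, because
$$\mathbb P(R\le c^*+y)\le\rho^{k-y-1}\le e\tau e^{y/T}\le e\tau e^{\theta y}.$$
If $u\le1/2$, the error is at least $w\alpha/(2\tau)>\epsilon$. Now apply (3). ∎

**Lower bounds in Theorem 4.3.** The entropic value is $H-\theta^{-1}\log\mathbb Ee^{\theta Z}$, and
$$\mathbb Ee^{\theta Z}=e^\theta+(e^\theta-1)\sum_{j=1}^ke^{\theta j}\,\mathbb P(Z\ge j+1).$$
In each case below, this is at most a constant $S=S(\theta,T)$.

Put $\mu=we^{\theta k}$. Since $\log(x/y)\ge(x-y)/x$ and $e^\theta-1>\theta$, a policy with $u\le1/2$ has error greater than $\mu\alpha/(2S)$. We set $\alpha=2S\epsilon/\mu$, which is allowed when $\mu\ge4S\epsilon$.

- **Any $\theta$.** Take $k=1$ and $p_1=\rho$. Then (3) gives $\Omega(\epsilon^{-2})$.
- **$\theta T<1$.** Take $p_h=\rho$. The sum is bounded by a geometric series with ratio $\rho e^\theta<1$, and $\mu=w^{1-\theta T}$. Choose the largest $k$ with $\mu\ge4S\epsilon$. Then $k=O(\log(1/\epsilon))$ and $w=O(\epsilon^{1/(1-\theta T)})$. Now (3) gives $n=\Omega(1/w)$.
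- **$\theta T>1$.** Take $k=H-1$, $p_1=\rho(\rho e^\theta)^{-k}$ and $p_h=\rho$ otherwise. The $j$-th term is at most $(\rho e^\theta)^{j-k}$, so the sum is bounded. Here $\mu=1$ and $w=e^{-\theta k}$, so (3) gives $\Omega(e^{\theta H}\epsilon^{-2})$. ∎

## B Proofs for Section 5

**Proof sketch.** Mixing makes all optimal values with the same budget comparable (Lemma B.1). It also prevents rarely reached states from carrying much risk (Lemma B.2). Errors then accumulate additively under a value-tilted law, provided the caps are of the right size (Lemma B.3). A backward induction verifies the caps.

Low rank enters only through the backup error
$$\mathrm{err}_h(s)=\max_{a,c}\Big|\sqrt{\widehat f_{h,c}(s,a)}-\sqrt{P_hf_{h,c}(s,a)}\Big|\in[0,1].$$
Lemma C.3 shows that, with probability $1-3\delta/4$, for every $h<H$,
$$\sup_\pi\mathbb E^\pi\mathrm{err}_h(s_h)^2\le\eta,\qquad\eta=\tilde O\Big(\frac{d^2H^7(\sqrt d+A\log(|\mathcal F|/\delta))}{m}\Big).\tag{4}$$

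Define
$$\bar\eta=(1+b)\eta,\qquad\omega=\bar\eta^{1-\gamma}\log(e/\bar\eta),\qquad\xi_0=168\,CG^5H^2\omega.$$
Choose $m$ so that $\bar\eta\le1$ and $\xi_0\le\xi/(4H)$. The number of episodes is at most $KHm+Hn_1$, which gives the bound in Theorem 5.2.

### B.1 Comparing Optimal Values

Write $U_h=V_h+b$ and $\underline U_h(c)=\inf_sU_h(s,c)$. Both are nondecreasing in $c$.

**Lemma B.1.** *For all $s,c$ and $h\le h+t\le H+1$,*
$$\underline U_{h+t}(c)\le Le^{\theta t}\underline U_h(c),\qquad U_h(s,c)\le G\,\underline U_h(c).$$

*Proof.* Apply regularity under each fixed policy and then minimize. This gives $U_h(s,c+t)\le Le^{\theta t}U_h(s,c)$ at every step $h$.

Let $I(s)=\inf_\pi\mathbb E^\pi[U_{h+t}(s_{h+t},c)\mid s_h=s]$. In $t$ steps the budget falls by an amount in $[0,t]$. The $t$-step Bellman equation therefore gives
$$\frac{I(s)}{Le^{\theta t}}\le U_h(s,c)\le I(s).\tag{5}$$
This proves the first claim.

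We prove the second by backward induction. If $h+t_0>H$, take $t=H+1-h$. Then $I$ is constant and (5) suffices.

Otherwise take $t=t_0$. Apply Definition 3.2 to $1-U_{h+t}(\cdot,c)/\sup_sU_{h+t}(s,c)$. With the induction hypothesis, this gives
$$I(s)\le I(s')+Ce^{-t_0/T}G\,\underline U_{h+t_0}(c)\le(1+CGe^{-t_0/T})I(s').$$
By (5) and the choice of $t_0$,
$$\frac{U_h(s,c)}{U_h(s',c)}\le Le^{\theta t_0}+LCe^{-(1-\gamma)t_0/T}G\le G.\qquad∎$$

We have $Q_h(s,c,a)+b\le G\underline U_{h+1}(c)$ and $Le^\theta\le G/2$. Hence, along any trajectory and for $j\le h$,
$$Q_h(x_h,a_h)+b\le G^2e^{\theta(h-j)}\big(Q_j(x_j,a_j)+b\big).\tag{6}$$

### B.2 Rare States Carry Little Risk

Condition on the learned functions. Run any policy in the true MDP, attach a fixed budget in $\mathcal C_k$ at some step $k$, and update it thereafter. Let $\mathcal H_j$ be the history through $a_j$.

A *weighting on $[k,h]$* is an adapted sequence $1\ge\beta_k\ge\dots\ge\beta_h\ge0$ such that the variables $W_j=\beta_jQ_j(x_j,a_j)$ satisfy
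$$W_k\le1\text{ almost surely},\qquad\mathbb EW_j\le1\quad(k\le j\le h).$$

**Lemma B.2.** *If (4) holds at step $h$, then every weighting on $[k,h]$ satisfies*
$$\mathbb E[W_h\,\mathrm{err}_h(s_h)]\le6CG^2\omega.$$

*Proof.* Fix $E\subseteq\mathcal S$ and let $q=\sup_\pi\mathbb P^\pi(s_h\in E)$. For $j<h$, the function $u(s)=\sup_\pi\mathbb P^\pi(s_h\in E\mid s_j=s)$ has infimum at most $q$. Mixing therefore gives
$$\mathbb P(s_h\in E\mid\mathcal H_j)\le q+Ce^{-(h-j)/T}.$$
This also holds for $j=h$, since $C\ge1$.

For an integer $t\ge0$, take $j=\max(k,h-t)$. By (6) and the monotonicity of $\beta$,
$$W_h\le G^2e^{\theta t}(W_j+b).$$
If $j=k$, use $W_k\le1$. Otherwise, condition on $\mathcal H_j$ to bound the term containing $W_j$. In both cases the term containing $b$ contributes at most $bq$, so
$$\mathbb E[W_h\mathbf 1\{s_h\in E\}]\le G^2e^{\theta t}\big((1+b)q+Ce^{-t/T}\big).$$

Suppose $(1+b)q\le v$ for some $v\in(0,1]$, and choose $t=\lceil T\log(1/v)\rceil$. Since $\theta\le1$, the right side is at most $6CG^2v^{1-\gamma}$.

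For $E=\{\mathrm{err}_h>y\}$ with $y\ge\sqrt{\bar\eta}$, Markov's inequality allows $v=\bar\eta/y^2$. Integrating over $y$ gives
$$\mathbb E[W_h\,\mathrm{err}_h]\le\sqrt{\bar\eta}+6CG^2\bar\eta^{1-\gamma}\int_{\sqrt{\bar\eta}}^1y^{-2(1-\gamma)}dy\le6CG^2\omega,$$
where the last step uses $\gamma\ge1/2$. ∎

### B.3 Error Propagation

Let $\Delta_h=|\widehat Q_h-Q_h|$. Call the caps at step $h$ *valid* if
$$G\,\underline U_h(c)\le M_h(c)\le3G^2\underline U_h(c)\qquad\text{for all }c\in\mathcal C_h.$$

Since $\widehat Q_h\ge0$, we always have
$$\big|\min_a\widehat Q_h(x,a)-V_h(x)\big|\le V_h(x)\max_a\frac{\Delta_h(x,a)}{Q_h(x,a)}.\tag{7}$$
A valid cap lies above $V_h$, by Lemma B.1. In that case the right side of (7) also bounds $|\widehat V_h-V_h|$.

**Lemma B.3.** *Suppose (4) holds at steps $h,\dots,H-1$, and the caps are valid at steps $h+1,\dots,H$. Then every weighting on $[k,h]$ satisfies*
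$$\mathbb E[\beta_h\Delta_h(x_h,a_h)]\le\xi_0.$$

*Proof.* Extend the policy and the weighting to steps $j>h$ by
$$a_j\in\arg\max_a\frac{\Delta_j(x_j,a)}{Q_j(x_j,a)},\qquad\beta_j=\beta_{j-1}\frac{V_j(x_j)}{Q_j(x_j,a_j)}.$$
Then $\beta_j\le\beta_{j-1}$ and $\mathbb E[W_j\mid\mathcal H_{j-1}]=W_{j-1}$. So this is a weighting on $[k,H]$.

Fix $h\le j<H$ and suppress the arguments $(x_j,a_j)$. Put
$$\bar Q=\mathbb E[\widehat V_{j+1}\mid\mathcal H_j],\qquad D_j=\mathbb E\big[|\widehat V_{j+1}-V_{j+1}|\bigm|\mathcal H_j\big].$$
Then $|\bar Q-Q_j|\le D_j$. By (7),
$$\beta_jD_j\le\mathbb E[\beta_{j+1}\Delta_{j+1}\mid\mathcal H_j].\tag{8}$$

Let $\Gamma=2G^3$. Validity and Lemma B.1 give $M_{j+1}(c_j-r)\le\Gamma(Q_j+b)$ for every reward $r$. The triangle inequality in $L^2$ of the reward distribution yields
$$\Big|\sqrt{\widehat Q_j}-\sqrt{\bar Q}\Big|\le z:=\sqrt{\Gamma(Q_j+b)}\ \mathrm{err}_j.$$
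Using $2z\sqrt{D_j}\le D_j/H+Hz^2$, we obtain
$$\Delta_j\le D_j+2z\sqrt{Q_j+D_j}+z^2\le(1+1/H)D_j+2z\sqrt{Q_j}+2Hz^2.\tag{9}$$

Because $\beta_j\le1$ and $\mathrm{err}_j\le1$,
$$\beta_jz\sqrt{Q_j}\le\sqrt\Gamma\big(W_j+\sqrt{bW_j}\big)\mathrm{err}_j,\qquad\beta_jz^2\le\Gamma\big(W_j\,\mathrm{err}_j+b\,\mathrm{err}_j^2\big).$$
Apply Lemma B.2, Cauchy–Schwarz and $b\eta\le\sqrt{b\eta}\le\omega$. Each of these two quantities has expectation at most $7\Gamma CG^2\omega$.

Combining this with (8) and (9),
$$\mathbb E[\beta_j\Delta_j]\le(1+1/H)\,\mathbb E[\beta_{j+1}\Delta_{j+1}]+56HCG^5\omega.$$
Unroll this recursion, using $\Delta_H=0$ and $(1+1/H)^H\le3$. ∎

### B.4 Proof of Theorem 5.2

**The caps are valid.** We proceed backward from $h=H$. The function $\widehat Q_h$ and the hypotheses of Lemma B.3 at step $h$ are independent of the reference states at that step. Condition on them, and assume the hypotheses hold.

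Fix $c$. Follow the uniform policy to $s_h$, attach the budget $c$, and take an action maximizing $\Delta_h/Q_h$. Then $\beta_h=1/Q_h\le1$ is a weighting on $[h,h]$. Lemma B.3 gives
$$\mathbb E\max_a\frac{\Delta_h(s_h,c,a)}{Q_h(s_h,c,a)}\le\xi_0\le\frac18.\tag{10}$$

By Markov's inequality, (7) and Lemma B.1, each reference state independently satisfies
$$\tfrac12\underline U_h(c)\le b+\min_a\widehat Q_h(s_h^i,c,a)\le\tfrac32G\,\underline U_h(c)$$
with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bounds except with probability $e^{-n_1/8}$. These bounds make $M_h(c)$ valid. For the stated $n_1$, a union bound over $h$ and $c$ costs at most $\delta/4$.

**Value estimates.** At $h=1$ the state is fixed. Thus (10) and (7) give $|\widehat v(c)-V(c)|\le\xi_0V(c)$.

**Policy loss.** Fix $c$ and write $J=J(\widehat\pi,c)\ge1$. Let $\widehat a_h$ and $a_h^*$ minimize $\widehat Q_h(x_h,\cdot)$ and $Q_h(x_h,\cdot)$, respectively. Telescoping and greediness give
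$$J-V(c)=\sum_h\mathbb E^{\widehat\pi}\big[Q_h(x_h,\widehat a_h)-V_h(x_h)\big]\le\sum_h\mathbb E^{\widehat\pi}\big[\Delta_h(x_h,\widehat a_h)+\Delta_h(x_h,a_h^*)\big].$$

Consider the policy that follows $\widehat\pi$ before step $h$ and then takes either $\widehat a_h$ or $a_h^*$. It satisfies $\mathbb EQ_j(x_j,a_j)\le J$ for all $j\le h$, and its first action is deterministic. So the constant $\beta=1/J$ is a weighting on $[1,h]$.

Lemma B.3 now gives $J-V(c)\le2H\xi_0J\le\xi J/2$. Hence $J\le(1+\xi)V(c)$. ∎

## C Auxiliary Lemmas

Let $\mathsf D^2(p,q)=\int(\sqrt p-\sqrt q)^2$ denote the squared Hellinger distance. We use three elementary facts.

**Change of measure.** For $g\in[0,1]$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_pg}-\sqrt{\mathbb E_qg}\big|\le\mathsf D(p,q),\qquad\text{so}\qquad\mathbb E_pg\le2\mathbb E_qg+2\mathsf D^2(p,q).\tag{11}$$

**Trajectory laws.** Let $g_h(s)=\frac12\max_a\mathsf D^2(P_h(\cdot|s,a),\widehat P_h(\cdot|s,a))\in[0,1]$. Then
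$$\mathsf D^2(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le2H\sum_{h<H}\mathbb E^\pi g_h(s_h).\tag{12}$$
To see this, consider the hybrid laws that use $P$ for the first $h$ transitions and $\widehat P$ afterward. Consecutive hybrids have squared distance at most $2\mathbb E^\pi g_h(s_h)$. The triangle inequality and Cauchy–Schwarz give (12). By symmetry, it also holds with $\widehat{\mathbb E}^\pi$ on the right.

**Doubling.** Let $m\ge2$, $\|y_i\|\le1$ and $\Sigma_i=m^{-2}I+\sum_{j<i}y_jy_j^\top$. At most $n_0=O(d\log m)$ indices satisfy $\|y_i\|_{\Sigma_i^{-1}}>1$. Indeed, deleting the other indices preserves these inequalities. Each of the remaining $n$ vectors then at least doubles the determinant, so $2^n\le(1+nm^2/d)^d$.

**Lemma C.1 (Cover).** *A policy satisfying (2) with $B=3dH(n_0+1)$ can be computed with probability $1-\delta'$, in time polynomial in $d,A,H,m$ and $\log(1/\delta')$.*

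*Proof.* Fix $h<H$ and let $y(\pi)=\widehat{\mathbb E}^\pi\widehat\phi_h(s_h,a_h)$.

We use Theorem 3.1 of Jin et al. (2020). In a normalized linear MDP with known features, their polynomial-time algorithm has regret $\tilde O(\sqrt{d^3H^4n})$ over $n$ episodes, with high probability. For $\|v\|\le m$, run it in the fitted model with reward $(1+\langle v,\widehat\phi_h\rangle/m)/2$ at step $h$ and zero elsewhere. This reward is linear, because $\langle\widehat\phi_h,\int\widehat\psi_h\rangle=1$. Evaluating the iterates by simulation gives a policy that maximizes $\langle v,y(\pi)\rangle$ to within 1.

Start with $\Sigma=m^{-2}I$. For each of the $2d$ directions $v=\pm\Sigma^{-1/2}e_j$, find such a policy. Estimate its vector $y$ to within $1/m$ by a sample mean $\tilde y$. If $\|\tilde y\|_{\Sigma^{-1}}>1$, select the policy, add $\tilde y\tilde y^\top$ to $\Sigma$, and restart the scan. At most $n_0$ policies $\pi_i$ are selected.

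At termination, $\langle v,y(\pi)\rangle\le3$ for every direction and every policy. Hence $\|y(\pi)\|_{\Sigma^{-1}}\le3\sqrt d$. For $g\in[0,1]$ and $w=\int g\widehat\psi_h$,
$$\widehat{\mathbb E}^\pi g(s_{h+1})\le3\sqrt d\,\|w\|_\Sigma\le3\sqrt d\Big(\sum_i\widehat{\mathbb E}^{\pi_i}g(s_{h+1})+\frac{(n_0+1)\sqrt d}{m}\Big).$$

Let $\nu$ be the uniform mixture of the policies selected at all steps, together with one arbitrary policy. This gives (2), which is trivial at the fixed initial state. ∎

Set $K=Hn_0+2$, $\iota=\log(4H|\mathcal F|/\delta)$ and $\zeta=(\sqrt d+A\iota)/m$. Give all calls to Cover a total failure probability of $\delta/4$.

**Lemma C.2 (Model accuracy).** *With probability $1-\delta/2$, all calls to Cover succeed and the final model satisfies*
$$\sup_\pi\mathbb E^\pi g_h(s_h)\le\eta_0:=42BH^4\zeta\qquad\text{for all }h<H.$$

*Proof.* Write $g_h^k$ for the error function of $\widehat P^k$. Fix $h$ and $P'\in\mathcal F$. Over the successive samples $z_i$ in $\mathcal D_h$, the process
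$$\prod_i\sqrt{P'(z_i)/P_h(z_i)}\ \exp\Big(\tfrac12\sum_i\mathbb E_{i-1}\mathsf D^2\big(P'(\cdot|s_i,a_i),P_h(\cdot|s_i,a_i)\big)\Big)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability $1-\delta/4$ none of these processes exceeds $e^\iota$.

The likelihood ratio of the MLE is at least one, and the sampled actions are uniform. Therefore
$$\sum_{j<k}\mathbb E^{\nu^j}g_h^k(s_h)\le A\iota/m\qquad\text{for all }h,k.\tag{13}$$

For each $h\ge2$, apply the doubling fact to the true features $y_k=\mathbb E^{\nu^k}\phi_{h-1}$. Since $K=Hn_0+2$, some round $k\ge2$ has $\|y_k\|_{\Sigma_k^{-1}}\le1$ at every step. For this round, with $w=\int g_h^k\psi_{h-1}$,
$$\mathbb E^{\nu^k}g_h^k\le\|w\|_{\Sigma_k}\le\sqrt d/m+\sum_{j<k}\mathbb E^{\nu^j}g_h^k\le\zeta.$$
At $h=1$, the same bound follows directly from (13).

Now let hats refer to $\widehat P^k$. By (12), the two trajectory laws of $\nu^k$ have squared distance at most $2H^2\zeta$. Then (11) gives $\widehat{\mathbb E}^{\nu^k}g_h^k\le6H^2\zeta$, and (2) gives $\widehat{\mathbb E}^\pi g_h^k\le7BH^2\zeta$ for every $\pi$. Using (12) again,
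$$\mathsf D^2(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le14BH^4\zeta\qquad\text{for every }\pi.$$

For any $g\in[0,1]$, apply (11), then (2), then (11):
$$\mathbb E^\pi g(s_h)\le4B\,\mathbb E^{\nu^k}g(s_h)+38BH^4\zeta.$$
Take $g=g_h^{K+1}$. By (13), its expectation under $\nu^k$ is at most $\zeta$. ∎

**Lemma C.3 (Backups).** *With polynomially many simulations, (4) holds for $\eta=13H^2\eta_0$, with probability $1-3\delta/4$.*

*Proof.* Each regression in Algorithm 2 is realizable, since $\widehat P_hf_{h,c}$ is linear in $\widehat\phi_h$ with weight norm at most $\sqrt d$. On $n$ fresh simulations, averaged projected stochastic gradient descent has excess squared loss $O(d\sqrt{\log(1/\delta')/n})$ with probability $1-\delta'$.

Put
$$\sigma_h(s)=\max_{a,c}|\widehat f_{h,c}(s,a)-\widehat P_hf_{h,c}(s,a)|\in[0,1].$$
Bound the maximum by the sum over actions and budgets, and apply Cauchy–Schwarz. A polynomial $n$ then ensures $\widehat{\mathbb E}^\nu\sigma_h(s_h)\le1/m$ for all $h$, with total failure probability $\delta/4$.

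On the event of Lemma C.2, inequalities (2), (11) and (12) give
$$\mathbb E^\pi\sigma_h(s_h)\le4B/m+4H^2\eta_0.$$
Finally, (11) and $|\sqrt x-\sqrt y|^2\le|x-y|$ give $\mathrm{err}_h^2\le4g_h+2\sigma_h$. Taking expectations proves the claim. ∎
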